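\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{A Scalar Proof of Linear Convergence\\
for the Randomized Bregman--Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem of Leplat, Dong, and Yin: under a residual-to-Bregman error bound, the relaxed randomized Bregman--Kaczmarz method contracts the expected Bregman distance. The hypotheses, the stepsize range, and the rate are unchanged. A row step adds a multiple of one residual to the Lagrangian, and a quadratic in one real variable bounds the rise of its minimum from below. The proof needs no smoothness of the Fenchel conjugate, no mirror-descent inequality, and no oracle lemmas. It uses a single curvature property of the objective, which we show to be equivalent to the one-step estimate for all real stepsizes. The same computation gives the two constrained least-squares theorems of those authors.
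\end{abstract}

\section{Introduction}
A linear system with many solutions is often combined with a selection rule,
\begin{equation}
\label{eq:problem}
    \min_{x\in\RR^n} f(x)\qquad\text{subject to}\qquad Ax=b,
\end{equation}
where $A\in\RR^{m\times n}$ and $f$ is strongly convex. Depending on $f$, the selected solution may be sparse, nonnegative, or a probability vector. The Bregman--Kaczmarz method solves \eqref{eq:problem} by reading one equation at a time. It corrects a dual vector along the sampled row and maps the result back to the primal space.

Leplat, Dong, and Yin \cite{LDY} place this method in a framework that also contains projected row methods for data fitting. The result they call their main convergence theorem \cite[Section~4.2]{LDY} is the one for this method, namely \cite[Theorem~5.15]{LDY}. It gives an explicit linear rate whenever the squared residual controls the Bregman distance to the solution.

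The existing proofs that we know have two stages. They first establish an inequality for a step in an arbitrary direction. They then insert the row direction and evaluate the resulting terms. However, the progress of a row step can be bounded using only two numbers: the signed distances to the sampled hyperplane before and after the step. Working with these numbers from the start reduces both stages to one line.

\paragraph{Contribution and outline}
This note contains three results.
\begin{enumerate}
    \item We prove \cite[Theorem~5.15]{LDY} at full strength, directly from the definition of strong convexity.
    \item We show that the curvature property used in the proof is exactly what the one-step estimate requires when all real stepsizes are allowed.
    \item We obtain \cite[Theorems~5.9 and~5.12]{LDY} from the same line.
\end{enumerate}
Section~\ref{sec:related} compares the argument with earlier proofs. Sections~\ref{sec:prelim} and~\ref{sec:method} fix the notation and the method. The proofs are in Section~\ref{sec:theory}, and closing remarks are in Section~\ref{sec:conclusion}.

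\section{Related work and positioning}
\label{sec:related}
The Euclidean rate is due to Strohmer and Vershynin \cite{SV}. Non-Euclidean row projections go back to Bregman \cite{Bregman}. Their decrease estimate for nonsmooth strongly convex $f$ is due to Lorenz, Sch\"opfer, and Wenger \cite{LSW}, and Sch\"opfer and Lorenz \cite{SL} combined it with an error bound to obtain linear rates.

Two short routes to the theorem are in use. Write $D_k$ for the Bregman distance from the $k$th iterate to the solution $\hat x$, $g$ for the row direction, $\eta_k$ for the stepsize, and $\mu$ for the modulus of strong convexity. Both routes pass through the mirror-descent inequality
\begin{equation}
\label{eq:md}
    D_{k+1}\le D_k-\eta_k\ip{g}{x_k-\hat x}+\frac{\eta_k^2}{2\mu}\norm{g}_2^2 .
\end{equation}

\subsection{Proofs through the conjugate}
The proof in \cite{LDY} rewrites $D_k$ by Fenchel's equality. It invokes the theorem that $\nabla f^*$ is $1/\mu$-Lipschitz and applies the descent lemma to $f^*$ to reach \eqref{eq:md}. Two lemmas on the row oracle \cite[Lemmas~5.7 and~5.11]{LDY} then evaluate the last two terms. This route also appears in \cite[proof of Theorem~4.2]{SLTW}, and it underlies the coordinate-descent view in \cite{TNL}.

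\subsection{Proofs through the three-point identity}
The most elementary earlier proof that we know is the one in \cite[Lemmas~4.3 and~4.6]{TL} and \cite[Lemmas~4.1 and~4.2]{TMT}, specialized to a single noiseless row. It starts from the three-point identity and applies strong convexity. It then splits an inner product at $x_k$ and absorbs one part by the Cauchy--Schwarz and Young inequalities. This gives \eqref{eq:md}, whose last two terms are then averaged over the rows.

\subsection{Positioning of the present work}
The ideas behind our proof are classical. Measuring a row step by the rise of the minimum of the Lagrangian is the dual ascent viewpoint of Tseng and Bertsekas \cite{TB}; see also Kiwiel \cite{Kiwiel}. Bounding the change of a strongly convex minimum under a linear perturbation is the basic step in dual averaging and follow-the-regularized-leader \cite{Nesterov}, \cite[Lemma~7]{McMahan}. Our contribution is to carry out this step in the signed distance to the sampled hyperplane.

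Table~\ref{tab:compare} shows what this removes. The saving over the conjugate proof includes a duality theorem and the descent lemma. The saving over the three-point proof is more modest. That proof uses strong convexity between the same two points as ours, and expanding the equality in \eqref{eq:key} below recovers the three-point identity for a row step. What disappears is the passage through \eqref{eq:md} and the evaluation of its terms.

\begin{table}[ht]
\centering
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Ingredient & Conjugate & Three-point & This note\\
\midrule
Fenchel's equality & yes & no & no\\
Lipschitz gradient of $f^*$ and descent lemma & yes & no & no\\
General three-point identity & no & yes & no\\
Mirror-descent inequality \eqref{eq:md} & yes & yes & no\\
Evaluation of $\ip{g}{x_k-\hat x}$ and $\norm{g}_2^2$ & yes & yes & no\\
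Quadratic growth and completion of a square & through $f^*$ & yes & yes\\
Average of the squared residuals & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Strong convexity and Bregman distances}
Throughout, $f:\RR^n\to\RR\cup\{+\infty\}$ is proper, closed, and $\mu$-strongly convex in the Euclidean norm, with $\mu>0$. It need not be differentiable or finite everywhere.

A proper $\mu$-strongly convex function $\varphi$ with minimizer $x$ satisfies
\begin{equation}
\label{eq:growth}
    \varphi(z)-\varphi(x)\ge\frac\mu2\norm{z-x}_2^2\qquad\text{for every }z.
\end{equation}
Indeed, if $\varphi(z)<\infty$ and $0<t<1$, the definition of strong convexity gives
\[
    \varphi(x)\le\varphi\bigl((1-t)x+tz\bigr)
    \le(1-t)\varphi(x)+t\varphi(z)-\frac\mu2t(1-t)\norm{z-x}_2^2 .
\]
Subtract $\varphi(x)$, divide by $t$, and let $t\to0$.

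The point $x=\nabla f^*(u)$ is the unique minimizer of $f-\ip{u}{\cdot}$; equivalently, $u\in\partial f(x)$ \cite[Theorem~23.5]{Rockafellar}. The reader may take this as the definition of $\nabla f^*$, since nothing else about $f^*$ is used. For such a pair, the Bregman distance is
\begin{equation}
\label{eq:bregman}
    D_f^u(x,z)=f(z)-f(x)-\ip{u}{z-x}.
\end{equation}

\subsection{Rows and signed distances}
As in \cite{LDY}, the rows $a_i^\top$ of $A$ are nonzero. The signed distance to the $i$th hyperplane and the probability of row $i$ are
\[
    d_i(z)=\frac{a_i^\top z-b_i}{\norm{a_i}_2},
    \qquad
    p_i=\frac{\norm{a_i}_2^2}{\norm{A}_F^2}.
\]
By the Cauchy--Schwarz inequality, $d_i$ is $1$-Lipschitz.

\section{Formulation and algorithm}
\label{sec:method}
Suppose that $f$ is finite at some solution of $Ax=b$, and let $\hat x$ be the minimizer in \eqref{eq:problem}. The method \cite[Algorithm~4.2]{LDY} starts from $u_0\in\range(A^\top)$ and $x_0=\nabla f^*(u_0)$, with prescribed stepsizes $\eta_k$. At iteration $k$, it draws a row $i=i_k$ with probability $p_i$, independently of the history $\cF_k$, and sets
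\begin{equation}
\label{eq:update}
    u_{k+1}=u_k-\eta_k\,d_i(x_k)\,\frac{a_i}{\norm{a_i}_2},
    \qquad
    x_{k+1}=\nabla f^*(u_{k+1}).
\end{equation}
Thus $u_k\in\partial f(x_k)\cap\range(A^\top)$ for all $k$. We write $D_k=D_f^{u_k}(x_k,\hat x)$. Each $D_k$ takes finitely many values, so its expectation is finite.

\section{Convergence analysis}
\label{sec:theory}
We first prove the main theorem. The two later subsections draw consequences from the proof and are not needed for it.

\subsection{Linear convergence for equality-constrained selectors}
The following error bound is the hypothesis of \cite[Theorem~5.15]{LDY}.

\begin{assumption}[Residual-to-Bregman error bound]
\label{ass:eb}
For some $\theta>0$, every pair $(x_k,u_k)$ generated by \eqref{eq:update} satisfies $\theta D_k\le\norm{Ax_k-b}_2^2$.
\end{assumption}

\begin{theorem}[Expected contraction {\cite[Theorem~5.15]{LDY}}]
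\label{thm:main}
Let Assumption~\ref{ass:eb} hold and let $0<\eta_k<2\mu$. Take $\bar\theta\in(0,\theta]$ such that
\[
    \rho_k:=1-\frac{\bar\theta}{\norm{A}_F^2}
    \Bigl(\eta_k-\frac{\eta_k^2}{2\mu}\Bigr)\in[0,1)
\]
for all $k$. Then
\begin{equation}
\label{eq:rate}
    \EE[D_k]\le\Bigl(\prod_{j=0}^{k-1}\rho_j\Bigr)D_0 .
\end{equation}
Moreover, $\sup_k\rho_k<1$ when all $\eta_k$ lie in a compact subinterval of $(0,2\mu)$.
\end{theorem}

\begin{proof}
The $\mu$-strongly convex function $\varphi_k(z)=f(z)-\ip{u_k}{z-\hat x}$ is minimal at $x_k$, where its value is $f(\hat x)-D_k$. Put $i=i_k$, $r=d_i(x_k)$, and $s=d_i(x_{k+1})$. Since $a_i^\top\hat x=b_i$, the update \eqref{eq:update} reads $\varphi_{k+1}=\varphi_k+\eta_k r\,d_i$. Hence
\begin{equation}
\label{eq:key}
    D_k-D_{k+1}
    =\varphi_k(x_{k+1})-\varphi_k(x_k)+\eta_k rs
    \ge\frac\mu2(s-r)^2+\eta_k rs
    \ge\Bigl(\eta_k-\frac{\eta_k^2}{2\mu}\Bigr)r^2 .
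\end{equation}
The first inequality is \eqref{eq:growth} with $\norm{x_{k+1}-x_k}_2\ge|s-r|$. The second holds because the quadratic in $s$ is smallest at $s=(1-\eta_k/\mu)r$. Finally,
\[
    \EE[r^2\mid\cF_k]=\sum_i p_i\,d_i(x_k)^2
    =\frac{\norm{Ax_k-b}_2^2}{\norm{A}_F^2}
    \ge\frac{\bar\theta D_k}{\norm{A}_F^2}.
\]
Thus $\EE[D_{k+1}\mid\cF_k]\le\rho_kD_k$, and \eqref{eq:rate} follows by induction. The last claim holds because $\eta-\eta^2/(2\mu)$ is continuous and positive on $(0,2\mu)$.
\end{proof}

If $u_k=A^\top v_k$, then $\varphi_k(z)=f(z)-\ip{v_k}{Az-b}$. So $\varphi_k$ is the Lagrangian of \eqref{eq:problem}, its minimum is a lower bound for $f(\hat x)$, and $D_k$ is the gap between the two.

\begin{remark}[Euclidean case]
For $f=\frac12\norm{\cdot}_2^2$, the iterate moves along $a_i$ and $s=(1-\eta_k)r$. Both inequalities in \eqref{eq:key} are then equalities. One may take $\theta=2\sigma^2$, where $\sigma$ is the least positive singular value of $A$. For $\eta_k=1$, this gives the factor $1-\sigma^2/\norm{A}_F^2$ of \cite{SV}.
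\end{remark}

\subsection{The curvature needed for one step}
The proof uses the growth of $\varphi_k$ only as measured by $d_i$. This property can be recovered from the conclusion of \eqref{eq:key}, provided that all real stepsizes are allowed.

\begin{proposition}[Row-wise growth and one-step decrease]
\label{prop:converse}
Let $u\in\partial f(x)$, let $\nu>0$, and fix a row $i$ with $r=d_i(x)\ne0$. For $\eta\in\RR$, let $(x_\eta,u_\eta)$ be the result of the step \eqref{eq:update} from $(x,u)$ with this row and stepsize $\eta$. The following are equivalent.
\begin{enumerate}
    \item[(a)] $D_f^u(x,z)\ge\frac\nu2\bigl(d_i(z)-d_i(x)\bigr)^2$ for every $z\in\RR^n$.
    \item[(b)] $D_f^u(x,\hat x)-D_f^{u_\eta}(x_\eta,\hat x)\ge\bigl(\eta-\frac{\eta^2}{2\nu}\bigr)r^2$ for every $\eta\in\RR$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varphi(z)=f(z)-\ip{u}{z-\hat x}$, so that $D_f^u(x,z)=\varphi(z)-\varphi(x)$. Since $x_\eta$ minimizes $\varphi+\eta r\,d_i$, the left side of (b) equals $\min_z\{D_f^u(x,z)+\eta r\,d_i(z)\}$. Therefore (b) says that
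\[
    D_f^u(x,z)\ge\eta r\bigl(r-d_i(z)\bigr)-\frac{(\eta r)^2}{2\nu}
    \qquad\text{for all }z\text{ and }\eta .
\]
The maximum of the right side over $\eta$ is $\frac\nu2(r-d_i(z))^2$.
\end{proof}

\begin{remark}[Entropy on the simplex]
If (a) holds for all rows at all iterates, the proof of Theorem~\ref{thm:main} applies with $\nu$ in place of $\mu$. For the negative entropy on the simplex, Pinsker's inequality gives $D_f^u(x,z)=\KL(z\Vert x)\ge\frac12\norm{z-x}_1^2$ for $z$ in the simplex. So (a) holds with $\nu=\min_i\norm{a_i}_2^2/\norm{a_i}_\infty^2$. For a matrix with entries $\pm1$, this is $\nu=n$, compared with the modulus $1$ used in \cite{LDY}. The choice $\eta_k=n$ is then the dual-norm stepsize of Gower, Lorenz, and Winkler \cite{GLW}.
\end{remark}

\subsection{Constrained least squares}
In this subsection, $Ax=b$ may be inconsistent. Let $C$ be a nonempty closed convex set with Euclidean projection $P_C$, and let $\Phi(x)=\frac12\norm{Ax-b}_2^2$. The projected row method starts from $x_0\in C$, samples $i=i_k$ as before, and sets
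\begin{equation}
\label{eq:projected}
    x_{k+1}=P_C\Bigl(x_k-\eta_k\,d_i(x_k)\,\frac{a_i}{\norm{a_i}_2}\Bigr).
\end{equation}
Let $f$ equal $\frac12\norm{\cdot}_2^2$ on $C$ and $+\infty$ elsewhere, so that $\mu=1$ and $\nabla f^*=P_C$. Then \eqref{eq:projected} is \eqref{eq:update} with $u_k$ reset to $x_k$ before each step. This is the known relation between mirror descent and dual averaging; see \cite{JKM}. It allows \eqref{eq:key} to cover both methods.

\begin{corollary}[Projected row steps {\cite[Theorems~5.12 and~5.9]{LDY}}]
\label{cor:projected}
The iterates \eqref{eq:projected} have the following properties.
\begin{enumerate}
    \item[(i)] Suppose that $\cX^\star=\{x\in C:Ax=b\}$ is nonempty and that $\norm{Ax-b}_2\ge\sigma_C\dist(x,\cX^\star)$ on $C$, with $\sigma_C>0$. If $\eta_k=\eta\in(0,2)$, then
    \[
        \EE[\dist(x_{k+1},\cX^\star)^2]
        \le\Bigl(1-\frac{\eta(2-\eta)\sigma_C^2}{\norm{A}_F^2}\Bigr)
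        \EE[\dist(x_k,\cX^\star)^2].
    \]
    \item[(ii)] Suppose that $x^\star$ minimizes $\Phi$ on $C$ and that $0<\eta_k\le\bar\eta<1$. With $S_K=\sum_{k<K}\eta_k$ and $\bar x_K=S_K^{-1}\sum_{k<K}\eta_kx_k$,
    \[
        \EE[\Phi(\bar x_K)]-\Phi(x^\star)
        \le\frac{\frac12\norm{A}_F^2\norm{x_0-x^\star}_2^2
        +\Phi(x^\star)\sum_{k<K}\eta_k^2}{(1-\bar\eta)S_K}.
    \]
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $w\in C$, and put $r=d_i(x_k)$ and $e=d_i(w)$. The functions
\[
    \varphi(z)=f(z)-\ip{x_k}{z-w},
    \qquad
    \varphi^+=\varphi+\eta_kr\,(d_i-e)
\]
are minimal at $x_k$ and $x_{k+1}$, respectively, and both equal $f(w)$ at $w$. The two inequalities in \eqref{eq:key} give
\[
    \varphi^+(x_{k+1})-\varphi(x_k)\ge\bigl(\eta_k-\tfrac12\eta_k^2\bigr)r^2-\eta_kre .
\]
We have $f(w)-\varphi(x_k)=\frac12\norm{x_k-w}_2^2$, while \eqref{eq:growth} gives $f(w)-\varphi^+(x_{k+1})\ge\frac12\norm{x_{k+1}-w}_2^2$. Hence
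\begin{equation}
\label{eq:projected-step}
    \norm{x_{k+1}-w}_2^2\le\norm{x_k-w}_2^2-\eta_k(2-\eta_k)r^2+2\eta_kre .
\end{equation}
The means of $r^2$ and $e^2$ over the row are $2\Phi(x_k)/\norm{A}_F^2$ and $2\Phi(w)/\norm{A}_F^2$.

For (i), let $w$ be the point of $\cX^\star$ nearest to $x_k$, so that $e=0$. Average \eqref{eq:projected-step} over the row, apply the error bound, and take expectations.

For (ii), let $w=x^\star$ and use $2re\le r^2+e^2$ in \eqref{eq:projected-step}. Taking expectations gives
\[
    \eta_k(1-\eta_k)\,\EE[\Phi(x_k)-\Phi(x^\star)]
    \le\frac{\norm{A}_F^2}{2}\,
    \EE\bigl[\norm{x_k-x^\star}_2^2-\norm{x_{k+1}-x^\star}_2^2\bigr]
    +\eta_k^2\Phi(x^\star).
\]
Since $x_k\in C$, the gap on the left is nonnegative, and $1-\eta_k$ may be replaced by $1-\bar\eta$. Sum over $k<K$, divide by $(1-\bar\eta)S_K$, and apply Jensen's inequality.
\end{proof}

\section{Conclusion}
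\label{sec:conclusion}
The expected contraction of the relaxed Bregman--Kaczmarz method follows from the line \eqref{eq:key} and one average over the rows. The same line identifies the curvature that a row step needs, and it covers projected row steps for consistent and inconsistent data. The remaining results of \cite{LDY}, on relatively smooth objectives and on sufficient conditions for the error bound, are neither used nor reproved here.

\end{document}
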